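\documentclass[aps,pre,preprint,longbibliography]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eop}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Logarithmic Price of Linear--Quadratic Protocols in Convex Corridors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear--quadratic (LQ) protocols make a bridge diffusion explicit: for a point source and a Gaussian-mixture target, the drift and all marginals follow from Riccati equations. We determine how much control energy this restriction can cost when the path must stay in a convex corridor. A controlled Brownian particle in $\R^d$ starts at a point, must have a prescribed law at time $1$, and must lie in a closed convex set $K_t$ at every time of a window $[\theta,1-\theta]$. We assume no symmetry, smoothness or continuity in $t$. Suppose that some controller matches the target and stays in the corridor with probability $1/2$, using energy $E$. Then a piecewise-constant LQ protocol with polynomially many pieces matches the same target and stays in the same corridor with probability $1-\delta$, using energy $O\bigl(\theta^{-1}(E+d)\log\frac{E+d}{\delta}\bigr)$. For $\theta=1/4$ this order is optimal in every dimension, for all $\delta\le1/2$ and all $E$ above a constant multiple of $d$. Scalar stiffness can lose a further factor $d$, and no such bound holds for non-convex corridors. The proof builds the matrix stiffness by a greedy rule driven by mutual information.
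\end{abstract}

\maketitle

\section{Introduction}

A bridge diffusion carries a source to a target in finite time, and in navigation or transition-path sampling the route matters as much as the endpoint. General path constraints lead to a nonlinear control problem in $d$ dimensions, usually attacked with a neural network. Chertkov \cite{Ch} proposed working inside a solvable class, Linear Quadratic -- Gaussian Mixture -- Path Integral Diffusion (LQ-GM-PID). The path is shaped by a quadratic potential with a moving center $\nu_t$ and a matrix stiffness $\beta_t$, and the terminal law is matched exactly. That paper asks whether a solvable class can be expressive enough for path shaping. It supports the idea with two corridors in the plane and hand-designed protocols in up to $32$ dimensions.

Experiments inside the class cannot tell how much better a controller outside it would do, and there is reason to fear a large gap. A quadratic potential has $O(d^2)$ parameters at each time, while a convex cross-section can have exponentially many facets. The optimal drift diverges at the wall and is gentle in the interior. A harmonic force can do neither.

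So we ask: \emph{over all convex corridors and all targets, how much more energy does the best LQ protocol need than the best controller of any kind?} We consider corridors that are active on a window $[\theta,1-\theta]$, with $\theta$ fixed. Once the optimal energy is at least of order $d$, the answer is one logarithm of that energy, and no less.

\paragraph{What the matrix stiffness buys.} The step from scalar to matrix $\beta_t$ in \cite{Ch} is essential for this guarantee. With scalar stiffness the ratio to the optimum can be of order $d\log E$. With matrix stiffness it is $O(\log E)$, for fixed $\theta$ and fixed failure probability.

\section{Related work}

\paragraph{Path integral diffusion and state constraints.} LQ-GM-PID descends from path integral control \cite{Ka} and its harmonic sampling version \cite{BC}. The cheapest way to keep a diffusion in a domain is a Doob transform; see \cite{DE} for time-dependent constraints. Evaluating that transform requires a survival probability in $d$ dimensions. Neural methods for bridges with state costs include \cite{GSBM}. Certificates for the suboptimality of a given controller are developed in \cite{Ch2}. Our bound is of a different kind, since it holds in advance for a whole class of problems.

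\paragraph{Affine policies.} Covariance steering \cite{CGP} and its chance-constrained form \cite{OGT} optimize over affine feedback. We know of no guarantee in that literature against nonlinear feedback for general convex state constraints. In two-stage robust optimization, affine policies can lose a polynomial factor \cite{BG}. The classical way to linearize a Gaussian functional is to project it on the first Wiener chaos and apply Pisier's $K$-convexity bound \cite{Pi}. That route does not prove our theorem. It needs symmetric cross-sections, it loses $\log d$ in \emph{width} where we can afford only the square root of a logarithm, and it does not preserve the terminal law.

\paragraph{Gaussians inside convex sets.} Stochastic localization \cite{El} compares norms of log-concave and Gaussian vectors. This was begun by Eldan and Lehec \cite{EL} and carried much further in \cite{BK,PP,RH}. Those works concern a single vector or body in a special position. We claim no novelty for a $\sqrt{\log d}$ comparison at a single time, and Lemma~\ref{lem:dom} is a variant of their martingale method. Its device of summing independent copies until the quadratic variation concentrates appears in \cite{EMZ}. We read localization as a Gaussian channel, as in \cite{EM}, and our greedy step uses the link between information and estimation error \cite{GSV}. No thin-shell or spectral-gap estimate is needed.

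\section{Our contributions}

\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Near-optimality of LQ protocols (\S\ref{sec:main}, App.~\ref{app:main}).} For every convex corridor on $[\theta,1-\theta]$ and every target, an LQ protocol confines the whole path with energy $O(\theta^{-1}(E+d)\log\frac{E+d}{\delta})$. The corridor is not widened. A choice among $R$ convex routes adds only $\log R$ to $E+d$.
\item \textbf{A harmonic substitute for any convex guide (\S\ref{sec:sub}, App.~\ref{app:sub}).} At any finite set of times, a log-concave tilt of Brownian motion with entropy $H$ has a harmonic substitute of cost $8H$. Its fluctuations are wider by at most $O(\sqrt{\log(2+H)})$, whatever the dimension and the number of times.
\item \textbf{Matching lower bounds (\S\ref{sec:low}, App.~\ref{app:low}).} The logarithm, the additive $d$, the matrix stiffness and convexity are each necessary.
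\end{enumerate}

\paragraph{Scope.} We treat a point source, unit noise and no base drift. The corridor is inactive near both endpoints. Experiment E1 of \cite{Ch} likewise releases its corridor before the end. We do not optimize the dependence on $\theta$. The main theorem asserts that a good protocol exists, and does not say that gradient descent will find it.

\section{The corridor problem}
\label{sec:main}

Throughout, $C$ and $c$ denote positive absolute constants, $G$ is a standard Gaussian vector, and $D(\cdot\|\cdot)$ is relative entropy. We write $\W$ for Wiener measure on $C([0,1];\R^d)$ and $\W^y$ for the Brownian bridge from $0$ to $y$.

\paragraph{Controllers.} A controller is a progressively measurable drift $u$, possibly randomized and history dependent. Its state and its \emph{energy} are
\begin{equation}
\dd X_t=u_t\dd t+\dd B_t,\qquad X_0=0,\qquad \mathcal E=\tfrac12\,\E\int_0^1|u_t|^2\dd t .
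\end{equation}

\paragraph{Protocols.} A protocol $\Gamma=(\beta_t,\nu_t)$ is piecewise constant, with $\beta_t\succ0$ and $\nu_t\in\R^d$. Put $V_t(x)=\frac12(x-\nu_t)^\top\beta_t(x-\nu_t)$. For a target $p$, the associated bridge has law
\begin{equation}
P_\Gamma=\int\W^y_\Gamma\,p(\mathrm dy),\qquad
\frac{\mathrm d\W^y_\Gamma}{\mathrm d\W^y}\propto\exp\Bigl(-\int_0^1V_t(X_t)\dd t\Bigr).
\label{eq:PG}
\end{equation}
This is the process of \cite{Ch} with $\sigma_t=0$ and $\kappa_t=1$. Its terminal law is $p$ and its energy is $D(P_\Gamma\|\W)$. If $p$ is a Gaussian mixture, its drift and marginals are given in closed form by Theorem~1 of \cite{Ch}.

\paragraph{Corridors.} Fix $0<\theta\le1/4$. A \emph{convex corridor} is a set of paths
\[
\K=\{x:\ x_t\in K_t\text{ for all }t\in[\theta,1-\theta]\},
\]
where the $K_t\subset\R^d$ are arbitrary closed convex sets. They may be unbounded, and they may move, rotate or jump with $t$. Curved corridors and isolated gates are included.

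\begin{theorem}[LQ protocols are nearly optimal]\label{thm:main}
Let $\mathcal A$ be a union of $R\ge1$ convex corridors on $[\theta,1-\theta]$. Suppose that a controller of energy at most $E$ has terminal law $p$ and satisfies $\Prob(X\in\mathcal A)\ge1/2$. Put $\Lambda=E+d+\log R$. Then for every $\delta\in(0,1/2]$ there is a protocol $\Gamma$, with at most $C\Lambda^6\theta^{-2}\delta^{-1}$ pieces, whose bridge to $p$ satisfies
\begin{equation}
P_\Gamma(\mathcal A)\ge1-\delta,\qquad
D(P_\Gamma\|\W)\le\frac C\theta\,\Lambda\log\frac\Lambda\delta .
\end{equation}
\end{theorem}

The target need not be a Gaussian mixture. When it is one, the number of components does not enter the bound, and one protocol serves all of them.

\paragraph{The construction.} There are five steps. (1) Condition Brownian motion on one of the corridors. The result is log-concave and has entropy $O(\Lambda)$. (2) Show that such a corridor can be narrow only at polynomially many places and time scales, so that a polynomial time grid resolves it. (3) Replace the conditioned process on this grid by a harmonic one, using Theorem~\ref{thm:sub}. (4) Shrink all covariances by a logarithmic factor $L$, at $O(L)$ times the cost. (5) Add a tight harmonic constraint at time $1-\theta$, which screens the corridor from the target.

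\paragraph{The logarithm in one dimension.} In a narrow strip $|x|\le r$, the stationary optimal drift is $-\frac\pi{2r}\tan\frac{\pi x}{2r}$ and costs $\pi^2/(8r^2)$ per unit time. Constant stiffness $\beta$ gives variance $1/(2\sqrt\beta)$ and costs $\sqrt\beta/4$. Roughly speaking, the harmonic process makes $r^{-2}$ independent attempts to escape. Its variance must then be of order $r^2/\log(1/r)$, at cost $r^{-2}\log(1/r)$. Theorem~\ref{thm:main} says that no convex geometry is worse than this.

\section{Trading a convex guide for a harmonic one}
\label{sec:sub}

Fix times $0=t_0<t_1<\dots<t_n$ and put $h_j=t_j-t_{j-1}$. Let $\gamma=\Nor(0,\Omega^{-1})$ be the law of $(B_{t_1},\dots,B_{t_n})$, so that $x^\top\Omega x=\sum_j|x_j-x_{j-1}|^2/h_j$ with $x_0=0$. A \emph{stiffness} is a block-diagonal matrix $\beta=\operatorname{diag}(\beta_1,\dots,\beta_n)\succeq0$. Its cost and its marginal covariances are
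\begin{equation}
F(\beta)=-\log\int e^{-x^\top\beta x/2}\dd\gamma=\frac12\log\frac{\det(\Omega+\beta)}{\det\Omega},\qquad
\Sigma_j(\beta)=\bigl[(\Omega+\beta)^{-1}\bigr]_{jj}.
\end{equation}
A \emph{gauge} is a convex, positively homogeneous function $g:\R^d\to[0,\infty)$. It need not be even.

\begin{theorem}[Harmonic substitute]\label{thm:sub}
Let $\bX=(\bX_1,\dots,\bX_n)$ have a law $\mu$ such that $\mathrm d\mu/\mathrm d\gamma$ is log-concave and $D(\mu\|\gamma)\le H$. There is a stiffness $\beta$ of rank at most $23H$, with $F(\beta)\le8H$, that has the following property. For every $j$ and every gauge $g$, with $w=\E\,g(\bX_j-\E\bX_j)$,
\begin{equation}
\E\,g\bigl(\Sigma_j(\beta)^{1/2}G\bigr)\le C\sqrt{\log(2+\min\{d,H\})}\;w,\qquad
\max_{|z|\le1}g\bigl(\Sigma_j(\beta)^{1/2}z\bigr)\le Cw .
\label{eq:sub}
\end{equation}
\end{theorem}

\paragraph{Stiffness as measurement.} The proof reads $\beta$ as the precision of a noisy measurement of the path. Under the Brownian prior, the posterior covariance at time $t_j$ is $\Sigma_j(\beta)$. Whenever the prior $\mu$ allows some direction at some time to be estimated four times more accurately than that, we measure that direction once more. The new measurement carries a fixed amount of information under the Brownian prior and distinctly less under $\mu$. The entropy $H$ limits the total discrepancy, so the rule stops after $O(H)$ steps. At that point the Gaussian is no wider, up to a constant, than the uncertainty that remains under $\mu$.

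\section{Limits of the class}
\label{sec:low}

In this section a protocol may also contain a linear base drift $\sigma_tx$, provided that the energy counts the total drift. A protocol is \emph{scalar} if $\beta_t$ and $\sigma_t$ are multiples of the identity. It \emph{succeeds} if it stays in the given set of paths with probability at least $1-\delta$.

\begin{theorem}[Sharpness]\label{thm:low}
Let $\theta=1/4$, $p=\Nor(0,I)$ and $\delta\in(0,1/2]$. In each case below, some controller of energy at most $E$ has terminal law $p$ and satisfies the constraint with probability one.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For every $d$ and every $E\ge Cd$, there is a convex corridor for which every successful protocol has energy at least $cE\log(E/\delta)$.
\item For every $d$ and every $E\ge C$, there is a convex corridor for which every successful scalar protocol has energy at least $c\,dE\log(E/\delta)$.
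\item For all large $d$, there is a convex corridor with $E=Cd^{1-c}$ for which every successful protocol has energy at least $cd$.
\item For $d=1$, $\delta\le1/4$ and every $R$, there is a union of $R$ convex corridors with $E=C$ for which every successful protocol has energy at least $\log R-1$.
\end{enumerate}
\end{theorem}

\section{Discussion}

For convex corridors that are inactive near the endpoints, the solvable class of \cite{Ch} gives up only a logarithm. In the regime $E\ge d$, with $\theta$ and $\delta$ fixed, no neural controller can improve on the best LQ protocol by more than a factor $O(\log(2+E))$. Theorem~\ref{thm:low} shows where a richer model can gain more: when the optimal energy is far below $d$, or when the free space is finely fragmented.

Three questions remain open. The first is computational. Our greedy rule needs posterior covariances of a conditioned Wiener measure, and the resulting protocol is stiff on short intervals. A practical algorithm with the same guarantee would be valuable. The second is the correct dependence on $\theta$. The third is the extension to degenerate noise, such as a controlled acceleration, where the additive term $d$ should depend on the controllability structure.

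\appendix

\section{Standard tools}
\label{app:tools}

\begin{enumerate}[label=(T\arabic*),leftmargin=2.8em]
\item The law $P$ of a controlled process satisfies $D(P\|\W)\le\mathcal E$. Conversely, every $P$ with $D(P\|\W)<\infty$ is the law of a controlled process of energy exactly $D(P\|\W)$ \cite{Fo,Le}. If $P$ has terminal law $p$ and bridges $P^y$, then $D(P\|\W)=D(p\|\Nor(0,I))+\int D(P^y\|\W^y)\,p(\mathrm dy)$.
\item Marginals of log-concave functions are log-concave. A law with a log-concave density relative to $\Nor(0,\Sigma)$ has covariance at most $\Sigma$ \cite{BL}. For a Gaussian path $Z$ and a closed convex set $\K$, the function $x\mapsto\Prob(x+Z\in\K)$ is log-concave \cite{Bo}.
\item If $f$ is $\ell$-Lipschitz, then $\Prob(f(G)>\E f(G)+s)\le e^{-s^2/(2\ell^2)}$.
\item For independent random matrices with $0\preceq Z_i\preceq I$ and $a>0$, one has $\E\tr e^{a\sum Z_i}\le\tr e^{(e^a-1)\sum\E Z_i}$ \cite{Tr}.
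\item Let $X$ be square integrable, and let $B$ be a Brownian motion independent of $(X,O)$. Let $a_s$ and $A_s$ be the conditional mean and covariance of $X$ given $O$ and $(rX+B_r)_{r\le s}$. Then $\mathrm da_s=A_s\dd\widetilde B_s$ for a Brownian motion $\widetilde B$ in the observation filtration \cite{LS}.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:sub}}
\label{app:sub}

\subsection{The greedy stiffness}

For a stiffness $\beta$, let $O_\beta=\beta^{1/2}\bX+G$ with $G$ independent of $\bX$. Let $\mathcal I(\beta)$ be the mutual information between $\bX$ and $O_\beta$, and put $M_j(\beta)=\E\Cov(\bX_j\mid O_\beta)$. We will use the fact that an observation $A\bX+G$ affects these quantities only through $A^\top A$.

\begin{lemma}\label{lem:greedy}
There is a stiffness $\beta$ of rank at most $23H$ such that $F(\beta)\le8H$ and $M_j(\beta)\succeq\frac14\Sigma_j(\beta)$ for all $j$.
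\end{lemma}

\emph{Proof.} We first show that every $\beta$ satisfies
\begin{equation}
\mathcal I(\beta)\ge\tfrac34F(\beta)-3H .
\label{eq:info}
\end{equation}
Choose coordinates $\chi_i$ for $\bX$ in which $\gamma$ is standard and $\beta$ is diagonal, with entries $s_i$. Then $F=\frac12\sum\log(1+s_i)$. Put $a_i=s_i/(1+s_i)$ and $q=\sum a_i(1-\chi_i^2)$. Let $D_O$ be the relative entropy between the laws of the observation under the priors $\mu$ and $\gamma$. Data processing gives $D_O\le H$. The second of these laws is $\Nor(0,\operatorname{diag}(1+s_i))$, so expanding $D_O$ gives
\[
\mathcal I=F-D_O-\tfrac12\E_\mu q .
\]
The Gibbs variational inequality and $\log(1+x)\ge x-x^2/2$ give
\[
\tfrac14\E_\mu q\le H+\log\E_\gamma e^{q/4}
=H+\sum_i\Bigl(\frac{a_i}4-\frac12\log\Bigl(1+\frac{a_i}2\Bigr)\Bigr)
\le H+\frac1{16}\sum_ia_i^2 .
\]
Since $a_i^2\le a_i\le\log(1+s_i)$, the last sum is at most $2F$. This proves (\ref{eq:info}).

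Now start from $\beta=0$. If the conclusion fails at time $j$, choose $v$ with $v^\top\Sigma_jv=1$ and $v^\top M_jv<1/4$, and add $vv^\top$ to $\beta_j$. By the determinant lemma, $F$ increases by exactly $\frac12\log2$. The update amounts to one more observation, of $v\cdot\bX_j$ in unit Gaussian noise. By the chain rule and the Gaussian maximum-entropy bound, $\mathcal I$ increases by at most
\[
\tfrac12\E\log\bigl(1+\operatorname{Var}(v\cdot\bX_j\mid O_\beta)\bigr)\le\tfrac12v^\top M_jv<\tfrac18 .
\]
After $k$ steps, (\ref{eq:info}) gives $k(\frac38\log2-\frac18)\le3H$. So the procedure stops with $k\le23H$ and $F=\frac k2\log2\le8H$. \eop

\subsection{From residual uncertainty to Gaussian width}

\begin{lemma}\label{lem:dom}
In the setting of (T5), suppose that the conditional law of $X\in\R^d$ given $O$ has a log-concave density relative to $\Nor(0,I)$, and that $\E A_0\succeq\frac14I$. Put $\Delta_s=I-(1+s)A_s$, and suppose that $\E\tr\Delta_s^2\le b$ for $0\le s\le1/8$. This always holds with $b=d$. Then every gauge satisfies
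\[
\E\,g(G)\le C\sqrt{\log(2+b)}\;\E\,g(X-\E X).
\]
\end{lemma}

\emph{Proof.} The posterior at time $s$ is log-concave relative to $\Nor(0,I/(1+s))$. By (T2), $0\preceq\Delta_s\preceq I$. The law of total covariance and (T5) give
\[
\E A_0-\E A_s=\int_0^s\E A_r^2\dd r\preceq sI .
\]
Hence, for $s\le1/8$, we have $\E A_s\succeq\frac18I$ and $\E\Delta_s^2\preceq\E\Delta_s\preceq\frac78I$.

Take $N=\lceil500\log(12(1+b))\rceil$ independent copies of the whole system, indexed by $i$. Fix $s\le1/8$ and put $Z=\sum_i(\Delta_s^i)^2$. Apply (T4) with $a=1/16$, subtract $d$ from both sides, and use the convexity of the exponential on $[0,7/8]$, as in \cite[Ch.~7]{Tr}. This gives
\[
\E\tr(e^{Z/16}-I)\le\tfrac87\,b\,\exp\bigl(\tfrac78N(e^{1/16}-1)\bigr).
\]
Since $\frac{15}{256}-\frac78(e^{1/16}-1)>\frac1{500}$, the event $\mathcal B_s=\{\lambda_{\max}(Z)>\frac{15}{16}N\}$ has probability at most $3be^{-N/500}\le1/4$. Outside $\mathcal B_s$, every unit vector $v$ satisfies
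\[
\Bigl(\frac1N\sum_i|(1+s)A^i_sv|^2\Bigr)^{1/2}\ge1-\sqrt{15/16}\ge\frac1{32}.
\]
Thus $\sum_i(A_s^i)^2\succeq\alpha I$ outside $\mathcal B_s$, where $\alpha=N/36^2$.

Let $B'$ be one more independent Brownian motion, and define
\[
S_s=\sum_i(a^i_s-\E X)+\sqrt\alpha\int_0^s\mathbf 1_{\mathcal B_r}\dd B'_r .
\]
This martingale has mean zero, and its covariation rate is always at least $\alpha I$. The function $f(s,x)=\E\,g\bigl(x+\sqrt{\alpha(1/8-s)}\,G\bigr)$ is convex and Lipschitz in $x$, and it solves $\partial_sf+\frac\alpha2\nabla^2f=0$ for $s<1/8$. By It\^o's formula, $f(s,S_s)$ is a submartingale. With Jensen's inequality at $s=0$, we obtain
\[
\E\,g(S_{1/8})\ge f(0,0)=\sqrt{\alpha/8}\;\E\,g(G).
\]

For an upper bound, condition on the $N$ copies. The stochastic integral at time $1/8$ is then $\Nor(0,\ell I)$, where $\ell=\int_0^{1/8}\mathbf 1_{\mathcal B_r}\dd r$ and $\E\ell\le1/32$. Subadditivity of $g$ and conditional Jensen give
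\[
\E\,g(S_{1/8})\le N\,\E\,g(X-\E X)+\sqrt{\alpha/32}\;\E\,g(G).
\]
Comparing the two bounds yields $\E\,g(G)\le204\sqrt N\,\E\,g(X-\E X)$. \eop

\subsection{Conclusion}

Take $\beta$ from Lemma~\ref{lem:greedy}, fix $j$, and put $X=\Sigma_j^{-1/2}\bX_j$ and $O=O_\beta$. Given $O$, the density of $\bX$ is $e^{-x^\top(\Omega+\beta)x/2}$ times a log-concave function. The form $x^\top(\Omega+\beta)x-x_j^\top\Sigma_j^{-1}x_j$ is nonnegative. By (T2), the conditional law of $X$ is therefore log-concave relative to $\Nor(0,I)$. Lemma~\ref{lem:greedy} gives $\E A_0\succeq\frac14I$.

We next check that $b=4H$ is admissible. Under the prior $\gamma$, the posterior of $X$ at time $s$ is Gaussian with covariance $I/(1+s)$. By the chain rule and data processing, the mean relative entropy of the $\mu$-posterior with respect to the $\gamma$-posterior is at most $H$. Let $\lambda_i\in(0,1]$ be the eigenvalues of $(1+s)A_s$. By the maximum-entropy bound, this relative entropy is at least
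\[
\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\ge\tfrac14\sum_i(1-\lambda_i)^2=\tfrac14\tr\Delta_s^2 .
\]
So Lemma~\ref{lem:dom} applies with $b=\min\{d,4H\}$ to the gauge $\tilde g(z)=g(\Sigma_j^{1/2}z)$. This is the first bound in (\ref{eq:sub}).

For the second, write $\tilde g(z)=\max_{v\in\mathcal D}v\cdot z$, with $\mathcal D$ compact, convex and containing $0$. For nonzero $v\in\mathcal D$, the scalar $v\cdot X/|v|$ satisfies the hypotheses of Lemma~\ref{lem:dom} with $d=b=1$, by (T2). Using the gauge $x\mapsto x_+$, we get
\[
|v|\le C\,\E\bigl(v\cdot(X-\E X)\bigr)_+\le Cw .
\]
Since $\max_{|z|\le1}\tilde g(z)=\max_{v\in\mathcal D}|v|$, the theorem follows. \eop

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{The conditioned process}

By (T1) and data processing, $E\ge\frac12\log(1/\W(\mathcal A))-\log2$. Hence one of the corridors, say $\K$, satisfies
\[
H:=-\log\W(\K)\le2E+2\log2+\log R\le2\Lambda .
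\]
Let $Y\sim p$ and $\bar y=\E Y$. The given controller also shows that
\begin{equation}
D(p\|\Nor(0,I))\le E,\qquad|\bar y|^2\le2E,\qquad\E|Y|^2\le2d+4E\le4\Lambda .
\label{eq:target}
\end{equation}

Put $Q=\W(\cdot\mid\K)$, so that $D(Q\|\W)=H$. By (T1), under $Q$ we have $X_t=B_t+\int_0^tv_s\dd s$ with $\frac12\E\int|v|^2=H$. The mean path $c_t=\E_QX_t$ therefore satisfies $\frac12\int|\dot c|^2\le H$. On the window, $c_t\in K_t$. Let $\rho_t\in[0,\infty]$ be the distance from $c_t$ to the complement of $K_t$.

\subsection{A polynomial grid resolves the corridor}

\begin{lemma}\label{lem:grid}
The window can be divided into $n_0\le C\Lambda^2/\theta$ closed intervals $J$ such that $\rho_t\ge\sqrt{|J|}/112$ for all $t\in J$.
\end{lemma}

\emph{Proof.} If $\rho_t<\infty$, a supporting hyperplane gives a unit vector $e_t$ with $e_t\cdot(X_t-c_t)\le\rho_t$, $Q$-almost surely. This variable has mean zero, so its mean absolute value is at most $2\rho_t$. Hence the event
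\[
\mathcal G_t=\{|e_t\cdot(X_t-c_t)|\le8\rho_t\}
\]
has $Q$-probability at least $3/4$. Under $\W$, its conditional probability given the path up to time $t-h$ is at most $7\rho_t/\sqrt h$. Take $h=t$ and use $Q\le e^H\W$. This gives
\begin{equation}
\rho_t\ge\sqrt\theta\,e^{-H}/10 .
\label{eq:rho}
\end{equation}

Call a closed dyadic subinterval $J$ of the window \emph{narrow} if it contains a time $t$ with $\rho_t<\sqrt{|J|}/112$. By (\ref{eq:rho}), narrow intervals occur only in the first $C(H+\log(1/\theta))$ generations.

Suppose that one generation, of length $h$, has $k_0$ narrow intervals. Keep those of the more frequent parity, choose one such time in each, and discard the earliest. This leaves $k\ge k_0/2-1$ times. They are at least $h$ apart, and all are at least $h$. By Markov's inequality, with $Q$-probability at least $1/2$, at least half of the corresponding events $\mathcal G_t$ occur. By successive conditioning, the $\W$-probability of this is at most $2^k16^{-k/2}=2^{-k}$. Thus $1/2\le e^H2^{-k}$, and so $k_0\le4+3H$.

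There are therefore at most $C\Lambda^2/\theta$ narrow intervals in total. Bisect the window repeatedly until no piece is narrow. \eop

Divide each of these intervals into $m=\lceil C_1n_0\Lambda^2/\delta\rceil$ equal cells, where $C_1$ is a large absolute constant. We obtain a grid $\theta=t_1<\dots<t_n=1-\theta$ with
\[
n=mn_0+1\le C\Lambda^6\theta^{-2}\delta^{-1}.
\]
On the cell $I_j=[t_{j-1},t_j]$, for $2\le j\le n$, we have $\rho_t\ge r_j:=\sqrt{mh_j}/112$.

Let $g_t$ be the Minkowski functional of $K_t-c_t$, so that $K_t=c_t+\{g_t\le1\}$. Put $g^{(j)}=\sup_{t\in I_j}g_t$. This is a gauge, and $g^{(j)}(x)\le|x|/r_j$. Write $\widetilde X_t=X_t-c_t$. Under $Q$ we have $g_t(\widetilde X_t)\le1$ throughout the window. For $i\in\{j-1,j\}$, Doob's inequality and Cauchy--Schwarz now give
\begin{equation}
\E_Q\,g^{(j)}(\widetilde X_{t_i})
\le1+\frac1{r_j}\E_Q\sup_{t\in I_j}|\widetilde X_{t_i}-\widetilde X_t|
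\le1+\frac{2\sqrt{dh_j}+2\sqrt{2Hh_j}}{r_j}\le2 .
\label{eq:cell}
\end{equation}

Let $\mu$ be the law of the grid values under $Q$. Then $D(\mu\|\gamma)\le H$. Its density relative to $\gamma$ is proportional to the conditional $\W$-probability of $\K$ given the grid values. Conditionally, the path is a linear function of those values plus a fixed Gaussian path, so this density is log-concave by (T2). Let $\beta$ be the stiffness given by Theorem~\ref{thm:sub}.

\subsection{Shrinking all covariances at once}

\begin{lemma}\label{lem:shrink}
For every stiffness $\beta$ and every $L\ge1$, there is a stiffness $\beta'$ such that
\[
\Sigma_j(\beta')\preceq\frac2L\Sigma_j(\beta)\ \text{ for all }j,\qquad
F(\beta')\le2LF(\beta)+\frac{Ld}2\Bigl(1+\log\frac{t_n}{t_1}\Bigr).
\]
\end{lemma}

\emph{Proof.} For $A\succeq0$ put $\phi_h(A)=A(I+hA)^{-1}$. This map is monotone, and $\phi_h(LA)\preceq L\phi_h(A)$. Define the forward and backward Riccati sequences of $\beta$ by
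\[
f_1=I/h_1+\beta_1,\quad f_j=\phi_{h_j}(f_{j-1})+\beta_j,\qquad
b_n=\beta_n,\quad b_j=\phi_{h_{j+1}}(b_{j+1})+\beta_j .
\]
Block Gaussian elimination gives $\Sigma_j^{-1}=f_j+b_j-\beta_j$ and
\begin{equation}
2F=\sum_{j=1}^n\log\det(I+h_jb_j)=\sum_{j=2}^n\log\det(I+h_jf_{j-1})+\log\det(h_1f_n).
\label{eq:det}
\end{equation}

Let $\beta^b$ be the block-diagonal matrix whose backward sequence is $(Lb_j)$, and let $\beta^f$ be the one whose forward sequence is $(Lf_j)$. Both are positive semidefinite. For example,
\[
\beta^b_j=Lb_j-\phi_{h_{j+1}}(Lb_{j+1})\succeq L\beta_j .
\]
Apply $\log(1+Lx)\le L\log(1+x)$ in (\ref{eq:det}), and use $f_n\succeq I/t_n$. This gives
\[
F(\beta^b)\le LF(\beta),\qquad
F(\beta^f)\le LF(\beta)+\tfrac12(L-1)d\log(t_n/t_1)+\tfrac12d\log L .
\]

Put $\beta'=\beta^f+\beta^b$. The cost bound follows because $F$ is subadditive: $\det(I+S+S')\le\det(I+S)\det(I+S')$ for $S,S'\succeq0$. By monotonicity, the two sequences of $\beta'$ dominate $Lf_j$ and $Lb_j$. The precision $\Sigma_j(\beta')^{-1}$ dominates each of its own two sequences. Hence
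\[
\Sigma_j(\beta')^{-1}\succeq\tfrac L2(f_j+b_j)\succeq\tfrac L2\Sigma_j(\beta)^{-1}.
\]
\eop

Apply the lemma with $L=C_2\log(nd/\delta)$, where $C_2$ is a large absolute constant.

\subsection{Attaching the target}

Let $\iota:\R^d\to\R^{nd}$ be the inclusion of the last block, and let $\mathbf c=(c_{t_j})_j$. Set
\[
\lambda=\frac{16\Lambda}{\delta\theta^2},\qquad
\beta''=\beta'+\lambda\iota\iota^\top,\qquad
\Pi=\Omega+\beta''+\frac{\iota\iota^\top}\theta,\qquad
\eta=\Pi\mathbf c-\frac{\iota\bar y}\theta .
\]
Let $P_U$ be defined as in (\ref{eq:PG}), with $\int V_t$ replaced by the impulsive potential
\[
U(x)=\sum_j\bigl(\tfrac12x_{t_j}^\top\beta''_jx_{t_j}-\eta_j\cdot x_{t_j}\bigr).
\]
Given the endpoint $Y$, the vector of grid values has precision $\Pi$ and mean $\Pi^{-1}(\eta+\iota Y/\theta)$. It can thus be written as
\begin{equation}
\mathbf c+\zeta+\xi,\qquad\zeta=\theta^{-1}\Pi^{-1}\iota(Y-\bar y),\qquad\xi\sim\Nor(0,\Pi^{-1}),
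\label{eq:decomp}
\end{equation}
with $\xi$ independent of $Y$. Between consecutive times of $0,t_1,\dots,t_n,1$, the path is the linear interpolation plus independent Brownian bridges.

\paragraph{Confinement.} We bound three kinds of fluctuation. Note that $[\Pi^{-1}]_{ii}\preceq\frac2L\Sigma_i(\beta)$. Below, $j$ ranges over the cells and $i\in\{j-1,j\}$.

First, (\ref{eq:sub}) and (\ref{eq:cell}) give $\E\,g^{(j)}(\xi_i)\le C\sqrt{\log(2+d)/L}$, since the mean of a convex function increases with the Gaussian covariance. They also show that $g^{(j)}(\xi_i)$ is a $C/\sqrt L$-Lipschitz function of a standard Gaussian vector. By (T3) and a union bound, all these variables are at most $1/4$, except with probability $\delta/4$.

Second, $[\Pi^{-1}]_{nn}\preceq I/\lambda$. Hence
\[
\zeta_i^\top\bigl([\Pi^{-1}]_{ii}\bigr)^{-1}\zeta_i\le\zeta^\top\Pi\zeta\le\frac{|Y-\bar y|^2}{\lambda\theta^2}.
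\]
By (\ref{eq:target}) and Markov's inequality, the right side is at most $1$, except with probability $\delta/4$. On that event, the second bound in (\ref{eq:sub}) gives $g^{(j)}(\zeta_i)\le C/\sqrt L\le1/4$ for all $j$ and $i$.

Third, the supremum norm of the Brownian bridge on $I_j$ has fourth moment at most $Cd^2h_j^2$. It exceeds $r_j/8$ with probability at most $Cd^2/m^2$. The sum of these probabilities over the $mn_0$ cells is at most $\delta/4$. Also, $c_t$ differs from its linear interpolation on $I_j$ by at most $\sqrt{2Hh_j}\le r_j/8$.

Outside the three exceptional events, convexity and subadditivity give
\[
g_t(X_t-c_t)\le\tfrac14+\tfrac14+\tfrac18+\tfrac18<1
\]
at every time of the window. Therefore $P_U(\K)\ge1-3\delta/4$.

\paragraph{Energy.} The mean path $\bar x$ of $P_U$ interpolates $0,c_{t_1},\dots,c_{t_n},\bar y$ linearly. By (\ref{eq:decomp}), the law $P^\circ$ of $X-\bar x$ is the bridge with $\eta=0$ to the centered target $p^\circ$. The Cameron--Martin formula gives
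\[
D(P_U\|\W)=D(P^\circ\|\W)+\tfrac12\int|\dot{\bar x}|^2,\qquad
\tfrac12\int|\dot{\bar x}|^2\le H+\frac{|\bar y-c_{t_n}|^2}{2\theta}\le\frac{C\Lambda}\theta .
\]

Let $U^\circ\ge0$ be the quadratic part of $U$. By the Gibbs principle applied to each endpoint, $P^\circ$ minimizes $D(P\|\W)+\E_PU^\circ$ among laws with terminal marginal $p^\circ$. Compare it with the following law. Draw the grid vector $\xi'$ from $\Nor(0,(\Omega+\beta'')^{-1})$, draw an independent endpoint from $p^\circ$, and join all these points by Brownian bridges. This gives
\[
D(P^\circ\|\W)\le F(\beta'')+\E\,D\bigl(p^\circ\,\|\,\Nor(\xi'_n,\theta I)\bigr).
\]
Expand the last term and use (\ref{eq:target}) together with $\E|\xi'_n|^2\le d$. It is at most $E+(4\Lambda+d)/(2\theta)$. Subadditivity gives $F(\beta'')\le F(\beta')+\frac d2\log(1+\lambda)$. Since $L\le C\log(\Lambda/(\theta\delta))$, we conclude that
\begin{equation}
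D(P_U\|\W)\le16LH+\frac{Ld}2\Bigl(1+\log\frac1\theta\Bigr)+\frac d2\log(1+\lambda)+\frac{C\Lambda}\theta
\le\frac C\theta\Lambda\log\frac\Lambda\delta .
\label{eq:energy}
\end{equation}

\subsection{Passing to a piecewise-constant protocol}

For $0<\varepsilon<\min_jh_j$, put
\[
\beta^\varepsilon_t=\varepsilon I+\frac1\varepsilon\sum_j\beta''_j\mathbf 1_{[t_j,t_j+\varepsilon)}(t),\qquad
\nu^\varepsilon_t=(\beta^\varepsilon_t)^{-1}\frac1\varepsilon\sum_j\eta_j\mathbf 1_{[t_j,t_j+\varepsilon)}(t).
\]
This protocol $\Gamma^\varepsilon$ has $2n+1$ pieces. Up to an additive constant, its integrated potential $U^\varepsilon$ converges to $U$ on every continuous path. Moreover,
\[
-C'\|x\|_\infty\le U^\varepsilon(x)\le C'(1+\|x\|_\infty^2),
\]
with $C'$ independent of $\varepsilon$. By dominated convergence, for each $y$ the reweighted bridge converges in total variation, and its entropy relative to $\W^y$ converges. That entropy is a polynomial of degree at most two in $y$, because the bridge is Gaussian with fixed covariance and a mean affine in $y$. So its coefficients converge.

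Since $p$ has a finite second moment, (T1) gives $D(P_{\Gamma^\varepsilon}\|\W)\to D(P_U\|\W)$. Also $P_{\Gamma^\varepsilon}(\K)\to P_U(\K)$. For small $\varepsilon$, the theorem follows from (\ref{eq:energy}) and the confinement bound. \eop

\section{Proof of Theorem~\ref{thm:low}}
\label{app:low}

For every protocol, with or without $\sigma_t$, the conditional law $P^y$ given the endpoint is Gaussian, and its covariance does not depend on $y$. For a scalar protocol, the coordinates under $P^y$ are independent and have identical covariances. By (T1), the energy is at least the average of $D(P^y\|\W^y)$.

Let $\K_{k,r}$ be the corridor on $[\frac14,\frac34]$ in which the first $k$ coordinates lie in $[-r,r]$.

\begin{lemma}\label{lem:low}
Let $N\ge2$ be an integer with $kNe^{-32r^2N}>8\delta$. A protocol that succeeds for $\K_{k,r}$ has energy at least $kN/25$. If it is scalar, it has energy at least $dN/25$.
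\end{lemma}

\emph{Proof.} Cut the window into $N$ steps of length $h=1/(2N)$. Reveal $X_{1/4}$, and then the $dN$ coordinate increments in order of time and coordinate. Under $\W^y$, each increment is conditionally Gaussian with variance in $[h/2,h]$. Under $P^y$, it is conditionally Gaussian with a deterministic variance that does not depend on $y$. Call the increment \emph{squeezed} if that variance is below $h/4$. By the chain rule, each squeezed increment contributes at least $\frac12(\log2-\frac12)>0.09$ to $D(P^y\|\W^y)$.

An unsqueezed increment exceeds $2r$ in absolute value with conditional probability at least
\[
q=\Prob(|G_1|>4r/\sqrt h)\ge\tfrac12e^{-32r^2N}.
\]
Suppose that at least half of the $kN$ constrained increments are unsqueezed. Then $1-\delta\le e^{-qkN/2}$, so $qkN\le4\delta$. This contradicts the hypothesis. Hence at least $kN/2$ increments are squeezed. For a scalar protocol, being squeezed does not depend on the coordinate, so at least $dN/2$ are squeezed. \eop

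\paragraph{Parts (a) and (b).} Let $r\le1/200$. Condition each of the first $k$ coordinates to stay in $[-r,r]$ until time $3/4$, and then bridge it to an independent $\Nor(0,1)$ endpoint. Leave the other coordinates free. We use the classical estimate $\Prob(\sup_{t\le1}|B_t|\le r)\ge ce^{-\pi^2/(8r^2)}$ in one dimension. With (T1), it shows that this law is realized by a controller of energy at most $C_3k/r^2$.

Put $M=k/(\delta r^2)\ge80000$ and $N=\lfloor\log M/(64r^2)\rfloor$. Then $N\ge\log M/(128r^2)\ge1/(12r^2)$, and
\[
kNe^{-32r^2N}\ge\delta\sqrt M/12>8\delta .
\]
Choose $r^2=C_3k/E$. Lemma~\ref{lem:low} gives (a) with $k=d$ and (b) with $k=1$.

\paragraph{Part (c).} Take $k=d$ and $r^2=(\log d)/128$. For $d>4$, Lemma~\ref{lem:low} applies with $N=2$ and gives energy at least $2d/25$.

For the comparison controller, condition each Brownian bridge $\W^y$ on the corridor and keep the target. In one coordinate, the entropy is $\E[-\log\W^Y(\K_{1,r})]$ with $Y\sim\Nor(0,1)$. If $|y|\le r/2$, the exit probability is at most $2e^{-r^2/2}$. For any $y$, consider the path that equals $ty$ on $[0,3/4]$ and then returns linearly to $0$ at time $1$. Its squared Cameron--Martin norm is $3y^2$. Since the corridor is symmetric, the Cameron--Martin formula and Jensen's inequality give
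\[
\W^y(\K_{1,r})\ge e^{-3y^2/2}\,\W^0(\K_{1,r})\ge\tfrac12e^{-3y^2/2}
\]
for large $r$. The entropy per coordinate is therefore at most $Ce^{-r^2/10}$. By (T1), the total energy is at most $Cd^{1-1/1280}$.

\paragraph{Part (d).} Impose only the constraint
\[
X_{1/2}\in K=\bigcup_{i=0}^{R-1}\Bigl[\frac iR,\frac{i+1/2}R\Bigr].
\]
It has $\W$-probability at least $c$. Conditioning on it, and then bridging to an independent $\Nor(0,1)$ endpoint, costs at most $C$.

Under a protocol, $X_{1/2}$ given the endpoint is Gaussian with some fixed variance $v$. The set $K$ and its translate by $1/(2R)$ overlap only in a null set. The total variation distance between a Gaussian and its translate then gives
\[
2\,\Prob(X_{1/2}\in K)\le1+\frac1{2R\sqrt{2\pi v}} .
\]
Success with $\delta\le1/4$ forces $v\le1/(2\pi R^2)$. Under $\W^y$ the variance at time $1/2$ is $1/4$. The energy is therefore at least $\frac12(-1-\log4v)\ge\log R-1$. \eop

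\begin{thebibliography}{99}
\bibitem{Ch} M. Chertkov, Analytic bridge diffusions for controlled path generation, arXiv:2605.02961 (2026).
\bibitem{Ka} H. J. Kappen, Path integrals and symmetry breaking for optimal control theory, J. Stat. Mech. P11011 (2005).
\bibitem{BC} H. Behjoo and M. Chertkov, Harmonic path integral diffusion, IEEE Access \textbf{13} (2025).
\bibitem{DE} T. De Angelis and E. Ekstr\"om, A class of stochastic control problems with state constraints, arXiv:2603.04880 (2026).
\bibitem{GSBM} G.-H. Liu, Y. Lipman, M. Nickel, B. Karrer, E. A. Theodorou, and R. T. Q. Chen, Generalized Schr\"odinger bridge matching, ICLR (2024).
\bibitem{Ch2} M. Chertkov, How suboptimal is my stochastic network controller allowed to be? Completion certificates with application to power grids hosting AI data centers, arXiv:2610.03275 (2026).
\bibitem{CGP} Y. Chen, T. T. Georgiou, and M. Pavon, Optimal steering of a linear stochastic system to a final probability distribution, Part I, IEEE Trans. Autom. Control \textbf{61}, 1158 (2016).
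\bibitem{OGT} K. Okamoto, M. Goldshtein, and P. Tsiotras, Optimal covariance control for stochastic systems under chance constraints, IEEE Control Syst. Lett. \textbf{2}, 266 (2018).
\bibitem{BG} D. Bertsimas and V. Goyal, On the power and limitations of affine policies in two-stage adaptive optimization, Math. Program. \textbf{134}, 491 (2012).
\bibitem{Pi} G. Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry} (Cambridge University Press, 1989).
\bibitem{El} R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. \textbf{23}, 532 (2013).
\bibitem{EL} R. Eldan and J. Lehec, Bounding the norm of a log-concave vector via thin-shell estimates, arXiv:1306.3696 (2013).
\bibitem{BK} P. Bizeul and B. Klartag, Distances between non-symmetric convex bodies: optimal bounds up to polylog, arXiv:2510.20511 (2025).
\bibitem{PP} G. Paouris and R. Pathak, Optimal mean width and metric entropy estimates for convex bodies, arXiv:2607.29522 (2026).
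\bibitem{RH} A quantitative reverse Harg\'e inequality and applications in convex geometry, arXiv:2612.43060.
\bibitem{EMZ} R. Eldan, D. Mikulincer, and A. Zhai, The CLT in high dimensions: quantitative bounds via martingale embedding, Ann. Probab. \textbf{48}, 2494 (2020).
\bibitem{EM} A. El Alaoui and A. Montanari, An information-theoretic view of stochastic localization, IEEE Trans. Inf. Theory \textbf{68}, 7423 (2022).
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inf. Theory \textbf{51}, 1261 (2005).
\bibitem{Fo} H. F\"ollmer, An entropy approach to the time reversal of diffusion processes, Lecture Notes in Control and Information Sciences \textbf{69}, 156 (1985).
\bibitem{Le} J. Lehec, Representation formula for the entropy and functional inequalities, Ann. Inst. H. Poincar\'e Probab. Stat. \textbf{49}, 885 (2013).
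\bibitem{BL} H. J. Brascamp and E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, J. Funct. Anal. \textbf{22}, 366 (1976).
\bibitem{Bo} C. Borell, Convex measures on locally convex spaces, Ark. Mat. \textbf{12}, 239 (1974).
\bibitem{Tr} J. A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. \textbf{8}, 1 (2015).
\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed. (Springer, 2001), Ch.~8.
\end{thebibliography}

\end{document}
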